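# A Short Proof of the Mathieu–Schudy Theorem on Noisy Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering asks for a partition of the vertices of a graph that contradicts as few edges and non-edges as possible. Mathieu and Schudy considered inputs obtained from an arbitrary partition by handing each pair of vertices to an adversary with probability $p\le 1/2-n^{-1/3}$. They gave a 3.5-approximation algorithm whose additive error on such inputs is an $O(n^{-1/6})$ fraction of the optimum under fully random noise. On fully random inputs, its near-optimality can also be certified.

We give a short proof of their whole theorem, for the same algorithm. One deterministic lower bound on the optimum drives all three guarantees. The randomness is needed only for a stability inequality and for a counting argument showing that the optimum is large. The only results we quote are the inequalities of Bernstein and Grothendieck.

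## 1 Introduction

In correlation clustering [3], every pair among $n$ items is marked as similar or dissimilar. We seek a partition of the items that violates the fewest marks. Ailon, Charikar and Newman [1] obtained a 2.5-approximation by rounding a linear program, and the constant has since dropped considerably (see for example [8]). It cannot approach 1 unless P = NP [4].

Mathieu and Schudy [13] showed that the ratio does approach 1 when the input is a randomly perturbed partition, and that a certificate of this can be computed. Their theorem places no condition on the number or the sizes of the clusters, and no lower bound on the noise. This generality is the main difficulty, because the optimum may be so small that even an additive error of $n$ is too much.

Later work does not cover this range. Makarychev, Makarychev and Vijayaraghavan [12] allow partial information and obtain cost $(1+\delta)OPT+O_\delta(n\log^3 n)$. Del Pia, Ma and Tzamos [6] extract from [13] an additive bound of $O(n^{3/2}/(1-2p))$. Chierichetti, Panconesi, Re and Trevisan [5] reconstruct a constant number of nearly equal clusters against other adversaries. We know of no proof of the full theorem other than the original one. Schudy's thesis [14] also treats the model; our comparisons refer to [13].

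**Our results.** We reprove the main theorem of [13] (Theorem 2.1). To every graph $H$ on the input's vertex set we attach a number $L(H)\le OPT$ that changes little when $H$ changes little. We use it three times:

- Taking for $H$ the input edges that lie in triangles gives the worst-case ratio.
- Taking the hidden partition, slightly modified, gives the guarantee on noisy inputs.
- Taking the thresholded solution of the algorithm's semidefinite program gives the certificate.

As a by-product, the certificate has an explicit rate and also applies in the semi-random model.

**Comparison with the previous proof.**

1. For small noise, [13] shows that large clusters are recovered exactly, using an auxiliary linear program, a dual solution and complementary slackness. We do not need exact recovery. We sum triangle inequalities over a cluster, which is a primal counterpart of their dual solution.
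2. The lower bound on the optimum in [13] combines a union bound adapted from [10] with a triangle packing built from a matching and two rounds of noise. We use one counting argument for all $p$, at the price of a harmless factor $\ln(1/p)$.
3. The proof in [13] needs a second rounding theorem, whose proof is deferred there. We use only the bound of [1], applied both to the pruned input and to the hidden partition. Measuring a pivoting algorithm against the truth is the viewpoint of Ailon and Liberty [2].
4. First moments replace Kim–Vu concentration [11]. Grothendieck's inequality, applied to the noise by the method of Guédon and Vershynin [9], replaces the eigenvalue bound of [7].
5. In [13] there are two certificates, one of which tests the output cluster by cluster. Ours is one formula for all $p$.

We keep several ideas from [13]: the division into small and large noise, the splitting of clusters of size two, the two local modifications in Section 3.2, and the expected counts of missing and accidental triangles. We do not address the two exact reconstruction theorems of that paper.

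## 2 Algorithms

The input is a graph $G=(V,E)$ with $|V|=n$. We identify a graph on $V$ with its edge set, and with its adjacency matrix with ones on the diagonal. A *clustering* is a disjoint union of cliques covering $V$. We write $\oplus$ for symmetric difference, and
$$d(M,N)=\sum_{u<v}|M_{uv}-N_{uv}|.$$
The cost of a clustering $\mathcal C$ is $d(\mathcal C,E)$, and $OPT$ is the least cost.

To generate a noisy input, fix a *base clustering* $\mathcal B$. Let the set $T$ of *corrupted* pairs contain each pair independently with probability $p$. In the *fully random model*, $E=\mathcal B\oplus T$. In the *semi-random model*, an adversary who sees $T$ picks any $E$ with $E\oplus\mathcal B\subseteq T$. In both, $OPT_{full}$ is the optimum for the input $\mathcal B\oplus T$.

"W.h.p." means with probability at least $1-n^{-\alpha}$ over $T$, for an absolute $\alpha>0$ and large $n$. All our events depend on $T$ alone, so they cover every choice of the adversary. The expectation over the algorithm's coins is $\mathbf E_{alg}$.

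Call a symmetric matrix $Y$ *feasible* if it is positive semidefinite and, for all $u,v,w$,
$$Y_{uu}=1,\qquad Y_{uv}\ge0,\qquad Y_{uw}+Y_{wv}-Y_{uv}\le1 .$$
Feasible matrices have entries in $[0,1]$, and every clustering is feasible. As in [13], we treat semidefinite programs as solvable exactly in polynomial time.

> **Algorithm MainCluster** [13]
>
> 1. Let $\hat E$ consist of the edges of $E$ that lie in a triangle of $E$.
> 2. Find a feasible $X^*$ minimizing $d(X^*,\hat E)$.
> 3. While unclustered vertices remain, choose a uniformly random *pivot* $w$ among them. Form a cluster from $w$ by adding each other unclustered vertex $u$ independently with probability $X^*_{uw}$. Call the resulting clustering $\mathcal A$.
> 4. Find a maximum matching of $G$ among the singletons of $\mathcal A$, and merge each matched pair. Return the result as $OUT$.

We now define the certificate. Let $K=|E\setminus\hat E|$. For a graph $H$ on $V$, let $I(H)$ be its set of isolated vertices. Let $\nu(H)$ be the size of a maximum matching of $G$ within $I(H)$. With $N_H(v)$ denoting the neighbors of $v$ in $H$ other than $v$, put
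$$\phi_H(Y)=\sum_{v\notin I(H)}\ \frac1{|N_H(v)|}\sum_{w\in N_H(v)}(1-Y_{vw}),$$
$$L(H)=K-\nu(H)+\min_{Y\text{ feasible}}\big(d(Y,\hat E)-\phi_H(Y)\big).$$
Each vertex contributes between 0 and 1 to $\phi_H(Y)$. A vertex outside $I(H)$ that $Y$ makes a singleton contributes 1, which pays for the matching edge it might gain.

The certificate is
$$L=L(H^*),\qquad\text{where } H^*=\{uv: X^*_{uv}>1/2\}.$$
The function minimized in $L(H)$ is affine on the feasible set. So MainCluster and $L$ together require two semidefinite programs and two matchings, and take polynomial time.

**Theorem 2.1 (Main Theorem; Mathieu and Schudy [13]).** *The polynomial-time algorithm MainCluster and the polynomial-time computable number $L$ have the following properties.*

1. *Every input satisfies $\mathbf E_{alg}[\mathrm{Cost}(OUT)]\le3.5\,OPT$.*
2. *A semi-random input with $p\le1/2-n^{-1/3}$ satisfies, w.h.p.,*
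$$\mathbf E_{alg}[\mathrm{Cost}(OUT)]\le OPT+O(n^{-1/6})\,OPT_{full}.$$
*The same holds with $L$ in place of $OPT$.*
3. *Every input satisfies $L\le OPT$. A fully random input with $p\le1/2-n^{-1/3}$ satisfies, w.h.p., $\mathbf E_{alg}[\mathrm{Cost}(OUT)]\le(1+O(n^{-1/6}))\,L$.*

**Remarks**

1. The last sentence of part 2 and the rate in part 3 are not in the original statement, which has $L+o(L)$ in part 3.
2. Neither the algorithm nor the certificate needs to know $p$.

## 3 Proof of Theorem 2.1

Throughout, $\lambda=np$ and $\gamma=1/2-p$.

### 3.1 Analysis of the Rounding

The following lemma is due to Ailon, Charikar and Newman, and we include a proof for completeness. Step 3 looks only at $X^*$, so the graph $F$ need not be related to the input.

**Lemma 3.1 ([1]).** *For every graph $F$ on $V$, $\ \mathbf E_{alg}[d(\mathcal A,F)]\le2.5\,d(X^*,F)$.*

*Proof.* A pair $uv$ is *settled* in the first round that clusters one of its endpoints. In that round it scores $5|X^*_{uv}-F_{uv}|-2|\mathcal A_{uv}-F_{uv}|$. It suffices to show that each round has nonnegative expected score, given the past.

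A pair containing the pivot has expected score $3|X^*_{uv}-F_{uv}|\ge0$. Now let $w$ be the pivot, let $u,v$ be two other unclustered vertices, and write $(a,b,c)=(X^*_{uw},X^*_{vw},X^*_{uv})$. The expected score of $uv$ in this round is
$$\begin{cases}5c(a+b-ab)-2ab&\text{if }uv\notin F,\\ 5(1-c)(a+b-ab)-2(a+b-2ab)&\text{if }uv\in F.\end{cases}$$
The pivot is uniform, so it is enough that the sum over the three choices of pivot in a triple be nonnegative. Up to symmetry there are four cases.

| Values of the pairs in $F$ | Sum |
|---|---|
| none | $8(ab+bc+ca)-15abc$ |
| $c$ | $(3-2c)(a+b)+(9-5c)ab$ |
| $a,b$ | $3(a+b)+c(6-a-b)-(12-5c)ab$ |
| $a,b,c$ | $6(a+b+c)-11(ab+bc+ca)+15abc$ |

The first two sums are clearly nonnegative on $[0,1]^3$. So is the fourth, which is multilinear and takes only the values 0, 1 and 6 at the corners. For the third, put $t=a+b$. Since $ab\le t^2/4$, the sum is at least
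$$3t(1+c-t)+c\,(6-4t+5t^2/4).$$
Here $t\le1+c$ by feasibility, and the last quadratic is positive. ∎

### 3.2 Proof of Theorem 2.1 (1)

For a graph $H$, put $U(H)=K-\nu(H)+d(H,\hat E)$. Step 4 saves one unit per matching edge, so
$$\mathrm{Cost}(OUT)=d(\mathcal A,E)-\nu(\mathcal A)\le U(\mathcal A).\tag{3.1}$$

**Lemma 3.2.** *For every graph $H$ on $V$ we have $L(H)\le OPT$. Moreover, $d(X^*,\hat E)\le OPT$.*

*Proof.* Choose an optimal clustering $\mathcal C$ with as many clusters as possible, and let $M=\mathcal C\cap(E\setminus\hat E)$. If $uv\in M$, no vertex is adjacent in $G$ to both $u$ and $v$. Splitting $\{u,v\}$ off from a larger cluster would therefore not increase the cost. Hence every edge of $M$ is a whole cluster.

Thus $M$ is a matching, and $\mathcal C'=\mathcal C\setminus M$ is a clustering in which the endpoints of $M$ are singletons. As $\mathcal C'$ contains no edge of $E\setminus\hat E$,
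$$OPT=d(\mathcal C',E)-|M|=K+d(\mathcal C',\hat E)-|M|.$$
Since $|M|\le K$, we get $d(X^*,\hat E)\le d(\mathcal C',\hat E)\le OPT$.

At most $\nu(H)$ edges of $M$ lie within $I(H)$. Each of the others has an endpoint that contributes 1 to $\phi_H(\mathcal C')$. So $|M|\le\nu(H)+\phi_H(\mathcal C')$, and taking $Y=\mathcal C'$ gives $L(H)\le OPT$. ∎

*Proof of part 1.* Every non-isolated vertex of $\hat E$ has degree at least 2 in $\hat E$. Hence, for feasible $Y$,
$$\phi_{\hat E}(Y)=\sum_{uv\in\hat E}\Big(\frac1{|N_{\hat E}(u)|}+\frac1{|N_{\hat E}(v)|}\Big)(1-Y_{uv})\le d(Y,\hat E).$$
It follows that $K-\nu(\hat E)\le L(\hat E)\le OPT$.

If $v\in I(\hat E)$, the off-diagonal entries in row and column $v$ of $X^*$ vanish. Otherwise, setting them to zero would preserve feasibility and lower the objective. So $I(\hat E)\subseteq I(\mathcal A)$ and $\nu(\mathcal A)\ge\nu(\hat E)$.

Now (3.1) gives $\mathrm{Cost}(OUT)\le OPT+d(\mathcal A,\hat E)$. By Lemmas 3.1 and 3.2, the last term has expectation at most $2.5\,OPT$. ∎

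### 3.3 Lower Bound

**Lemma 3.3.** *Let $0<p\le1/2$ and $\mu=n\min(\lambda,\lambda^2)$. With probability at least $1-e^{-\Omega(\mu)}$,*
$$OPT_{full}=\Omega\big(\mu/\ln(1/p)\big).$$

*Proof.* Fix any graph $F$, and reveal $F\oplus T$ one vertex at a time. Suppose that the first $i\ge1$ vertices induce a clustering. To preserve this, the next vertex must join one of the existing clusters or start its own. So at most $i+1$ outcomes of the $i$ new coins are allowed.

Since $p\le1/2$, the $i+1$ likeliest outcomes are those with at most one corrupted pair. With $x=(i-1)p$, their total probability is
$$(1-p)^{i-1}(1+x)\le e^{-x}(1+x)\le e^{-\Omega(\min(x,x^2))}.$$
Multiplying over $n/2\le i<n$ shows that $F\oplus T$ is a clustering with probability at most $e^{-c_1\mu}$, for an absolute constant $c_1>0$.

If $OPT_{full}\le t$, then $F\oplus T$ is a clustering for some $F$ with $d(F,\mathcal B)\le t$. For $0<t\le n^2$ there are at most $(en^2/t)^t$ such graphs $F$. Take $t=\varepsilon\mu/\ln(1/p)$. Since $\mu\ge n^2p^2$, we have $n^2/t\le1/(\varepsilon p^3)$, and so
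$$t\ln(en^2/t)\le\varepsilon\mu\,\big(3+2\ln(e/\varepsilon)\big)\le c_1\mu/2$$
for a small enough constant $\varepsilon>0$. A union bound finishes the proof. ∎

### 3.4 Stability

Let $\mathcal B'$ be $\mathcal B$ with each cluster of size two split into singletons. Call the input *$s$-stable* if every feasible $Y$ satisfies
$$d(Y,\hat E)-d(\mathcal B',\hat E)+s\ \ge\ \max\{\gamma\,d(Y,\mathcal B'),\ \phi_{\mathcal B'}(Y)\}.\tag{3.2}$$
The first term of the maximum keeps $X^*$ close to $\mathcal B'$. The second makes $L(\mathcal B')$ nearly tight.

**Lemma 3.4.** *An $s$-stable input satisfies $\mathbf E_{alg}[\mathrm{Cost}(OUT)]\le L+16s/\gamma$.*

*Proof.* Adding or deleting one edge of $H$ affects the neighborhoods of only two vertices. It therefore changes $\nu(H)$ and each $\phi_H(Y)$ by at most 2. Hence it changes $U(H)$ by at most 3 and $L(H)$ by at most 4. By (3.2), $U(\mathcal B')\le L(\mathcal B')+s$. Together with (3.1), this gives
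$$\mathrm{Cost}(OUT)\le U(\mathcal B')+3d(\mathcal A,\mathcal B')\le L+s+4d(H^*,\mathcal B')+3d(\mathcal A,\mathcal B').$$
Since $\mathcal B'$ is feasible and $X^*$ is optimal, (3.2) with $Y=X^*$ gives $d(X^*,\mathcal B')\le s/\gamma$. Lemma 3.1 with $F=\mathcal B'$ then gives $\mathbf E_{alg}[d(\mathcal A,\mathcal B')]\le2.5s/\gamma$. Each pair of $H^*\oplus\mathcal B'$ contributes at least $1/2$ to $d(X^*,\mathcal B')$, so $d(H^*,\mathcal B')\le2s/\gamma$. The total error is at most $s+15.5s/\gamma\le16s/\gamma$. ∎

Since $L\le OPT$, both forms of part 2 will follow if we show that w.h.p. the input is $s$-stable with
$$s/\gamma=O(n^{-1/6})\,OPT_{full}.\tag{3.3}$$

We make two preparations. First, given a feasible $Y$, put $D_{uv}=|Y_{uv}-\mathcal B'_{uv}|$, and write $D(S)=\sum_{uv\in S}D_{uv}$ for a set $S$ of pairs. With $Z=\hat E\oplus\mathcal B'$, a pair-by-pair comparison gives
$$d(Y,\hat E)-d(\mathcal B',\hat E)=d(Y,\mathcal B')-2D(Z).\tag{3.4}$$

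Second, let $Q$ be the set of pairs $uv\in\mathcal B'$ such that, for every third vertex $w$ of their cluster, $uw$ or $vw$ is corrupted. A pair of $\mathcal B'$ outside $T\cup Q$ lies in a triangle of $E$, so
$$\mathcal B'\setminus\hat E\subseteq T\cup Q.\tag{3.5}$$
A cluster of size $m\ge3$ contributes $\binom m2(2p-p^2)^{m-2}\le pm^2(3/4)^{m-3}=O(p)$ to the expected size of $Q$. Hence $\mathbf E|Q|=O(\lambda)$.

### 3.5 Proof of Theorem 2.1 (2) when $p\le n^{-5/8}$

The triangle inequalities control the noise that touches a large cluster. Little of the remaining noise survives in $Z$.

**Lemma 3.5.** *There is a nonnegative integer $s=s(T)$ with $\mathbf E[s]=O((\lambda+\lambda^3)\log n)$ such that w.h.p. the input is $s$-stable.*

*Proof.* Let $\Delta=\lceil6\lambda+2\log_2n\rceil$. A given vertex lies in $\Delta$ or more corrupted pairs with probability at most $(e\lambda/\Delta)^\Delta\le2^{-\Delta}\le n^{-2}$. So w.h.p. $T$ has maximum degree at most $\Delta$, and we prove stability on this event.

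Call a base cluster *large* if it has at least $k=8\Delta$ vertices, and *small* otherwise. Let $P$ be the set of pairs with an endpoint in a large cluster, and let $\bar P$ be the set of all other pairs.

Fix a feasible $Y$, and put $\delta_v=\sum_{w:\,vw\in P}D_{vw}$. Suppose that $u$ lies in a large cluster $B$. For every $v$ and every $w\in B$, we have $\mathcal B'_{uv}=\mathcal B'_{wv}$ and $|Y_{uv}-Y_{wv}|\le1-Y_{uw}=D_{uw}$. Therefore
$$D_{uv}\le D_{uw}+D_{vw}.$$
Summing over $w\in B$ gives $kD_{uv}\le\delta_u+\delta_v$. Summing this over $uv\in T\cap P$ gives
$$kD(T\cap P)\le\Delta\sum_v\delta_v=2\Delta D(P),$$
that is, $D(T\cap P)\le D(P)/4$.

Let $Z_0=Z\setminus(T\cap P)$. By (3.4),
$$d(Y,\hat E)-d(\mathcal B',\hat E)+2|Z_0|\ \ge\ D(\bar P)+\tfrac12D(P).$$
The right side is at least $\gamma\,d(Y,\mathcal B')$. It is also at least $\phi_{\mathcal B'}(Y)$. Indeed, a pair $uv$ inside a cluster of $\mathcal B'$ of size $m$ contributes $\frac2{m-1}D_{uv}$ to $\phi_{\mathcal B'}(Y)$. This coefficient is at most 1 because $m\ge3$, and at most $1/2$ if the cluster is large. So the input is $2|Z_0|$-stable.

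It remains to bound $|Z_0|$ in terms of $T$. We use (3.5) for the pairs of $\mathcal B'\setminus\hat E$, and the fact that each pair of $\hat E\setminus\mathcal B'$ lies in a triangle of $E$. Every $uv\in Z_0$ is then of one of four kinds.

1. The pair is in $Q$. The expected number of these is $O(\lambda)$.
2. The pair is corrupted and lies inside a small cluster. The expected number is at most $nkp=k\lambda$.
3. The pair is a base cluster, and $uw,vw\in T$ for some $w$. The expected number is at most $n^2p^2=\lambda^2$.
4. The pair joins two small clusters, and for some third vertex $w$, every side of $uvw$ that joins different base clusters is corrupted. There are two such sides for at most $2k$ choices of $w$, and three for the rest. The expected number is at most $n^2(2kp^2+np^3)=2k\lambda^2+\lambda^3$.

Let $s$ be twice the number of pairs of these kinds. Since $k=O(\lambda+\log n)$, the bound on $\mathbf E[s]$ follows. ∎

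*Proof of (3.3) when $p\le n^{-5/8}$.* Here $\gamma\ge1/4$. If $\lambda\le n^{-1/4}$, then $\mathbf E[s]=O(n^{-1/4}\log n)$, so $s=0$ w.h.p.

Otherwise $n^{-1/4}<\lambda\le n^{3/8}$. Then $\mu\ge\sqrt n$, and
$$\frac{\lambda+\lambda^3}{\mu}\le\frac{2\max(1/\lambda,\lambda^2)}n\le2n^{-1/4}.$$
By Markov's inequality, $s\le n^{-1/5}\mu$ w.h.p. By Lemma 3.3, $\mu=O(\log n)\,OPT_{full}$ w.h.p. Together these give (3.3). ∎

### 3.6 Proof of Theorem 2.1 (2) when $p\ge n^{-5/8}$

Here positive semidefiniteness controls the noise. We follow the method of [9], where the two classical inequalities below can be found (Theorems 3.1 and 4.3 of the arXiv version).

*Grothendieck's inequality.* If $W$ is a real $n\times n$ matrix and $Y$ is positive semidefinite with unit diagonal, then
$$\Big|\sum_{u,v}W_{uv}Y_{uv}\Big|\le2\max_{x,y\in\{\pm1\}^n}x^{\mathsf T}Wy.$$

*Bernstein's inequality.* Consider independent mean-zero random variables in $[-1,1]$ with total variance at most $\sigma^2$. Their sum exceeds $t>0$ with probability at most $\exp(-t^2/(2\sigma^2+2t/3))$.

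**Lemma 3.6.** *If $\lambda\ge2$, then w.h.p. the input is $s$-stable with $s=20n\sqrt\lambda$.*

*Proof.* Let $W_{uv}=(1-2\mathcal B'_{uv})(T_{uv}-p)$ for $u<v$, and $W_{uv}=0$ otherwise. For fixed $x,y\in\{\pm1\}^n$, Bernstein's inequality with $\sigma^2=n\lambda/2$ gives
$$\Pr\big(x^{\mathsf T}Wy>2n\sqrt\lambda\big)\le e^{-2n}.$$
So w.h.p. $x^{\mathsf T}Wy\le2n\sqrt\lambda$ for all $4^n$ choices of $x,y$. For every feasible $Y$, Grothendieck's inequality applied to $Y$ and to $\mathcal B'$ then gives
$$D(T)-p\,d(Y,\mathcal B')=\sum_{u<v}W_{uv}(Y_{uv}-\mathcal B'_{uv})\le8n\sqrt\lambda .$$

An uncorrupted pair of $\hat E\setminus\mathcal B'$ is a base cluster of size two. With (3.5), this shows that $|Z\setminus T|\le|Q|+n/2$. By Markov's inequality, $|Q|\le n\sqrt\lambda$ with probability $1-O(n^{-1/2})$. Now (3.4) yields
$$d(Y,\hat E)-d(\mathcal B',\hat E)\ \ge\ 2\gamma\,d(Y,\mathcal B')-18n\sqrt\lambda-n .$$
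Since $\phi_{\mathcal B'}(Y)\le n$, inequality (3.2) follows. ∎

*Proof of (3.3) when $n^{-5/8}\le p\le1/2-n^{-1/3}$.* Here $\mu=n\lambda$. Lemmas 3.3 and 3.6 give, w.h.p.,
$$\frac{s/\gamma}{OPT_{full}}=O\Big(\frac{\ln(1/p)}{\gamma\sqrt\lambda}\Big).$$
For $p\le1/4$ this is $O(n^{-3/16}\log n)=O(n^{-1/6})$. For $p>1/4$ it is $O(n^{1/3}\cdot n^{-1/2})=O(n^{-1/6})$. This completes part 2. ∎

### 3.7 Proof of Theorem 2.1 (3)

Lemma 3.2 with $H=H^*$ gives $L\le OPT$ for every input. In the fully random model, $OPT_{full}=OPT\le\mathbf E_{alg}[\mathrm{Cost}(OUT)]$. So part 2, in its form with $L$, gives w.h.p.
$$\big(1-O(n^{-1/6})\big)\,\mathbf E_{alg}[\mathrm{Cost}(OUT)]\le L,$$
which is the claim. ∎
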